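# Self-Scaled Barrier Functions: Dimension-Free Stability of the Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-scaled barrier functionals exist only on symmetric cones, and they are classified by Euclidean Jordan algebras. We show that the classification of these algebras and cones is stable, with constants that depend neither on the dimension nor on the rank or the complexity parameter. Our main theorem concerns a finite-dimensional normed commutative unital algebra whose product is bounded and uniformly formally real, with a constant $M$. If the Jordan identity holds up to a small error $\varepsilon$, then the product is within $C\varepsilon$ of a Euclidean Jordan product. Both $C$ and the admissible size of $\varepsilon$ depend only on $M$. This is the Jordan counterpart of Kitaev's theorem on approximate $C^*$-algebras. We apply it to barriers that satisfy, at a single point and up to a small $\varepsilon$ in the Minkowski norm, the Nesterov–Todd identity to fifth order and an order bound on the third derivative. The cone of such a barrier is within $C\varepsilon$ of a symmetric cone, where $C$ is an absolute constant.

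**Key words.** self-scaled barriers, symmetric cones, Euclidean Jordan algebras, Hyers–Ulam stability, interior-point methods.

**AMS subject classification.** Primary: 90C25, 17C20. Secondary: 17C65, 39B82.

## 1 Introduction

Let $K$ be a regular cone in a finite-dimensional real vector space $E$. Let $F$ be a $\nu$-logarithmically homogeneous self-concordant barrier functional for $K$, with dual barrier $F_\sharp$ on the dual cone $K^\sharp$. Nesterov and Todd [14] call $F$ *self-scaled* if every Hessian $F''(w)$ maps $K^\circ$ into $K^{\sharp\circ}$ and the function

$$\Delta(w,x):=F_\sharp\big(F''(w)x\big)-F(x)+2F(w)+\nu \tag{1.1}$$

vanishes identically. Hauser [5] decomposed these barriers along the irreducible parts of the cone and classified the isotropic ones. Hauser and Lim [7], Schmieta [15] and Hauser and Güler [6] removed the isotropy assumption. The cone is the cone of squares of a Euclidean Jordan algebra. Up to a constant, $F$ is a weighted sum of the log-determinant barriers of the simple ideals.

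These results rest on exact identities, and they leave open whether a small error in the axioms admits essentially new cones. In a fixed dimension, compactness shows that an algebra which nearly satisfies the axioms of a Euclidean Jordan algebra is near one. The tolerance obtained in this way may shrink as the dimension grows. It does not exclude high-dimensional families whose error tends to zero while they stay far from every symmetric cone.

In this article we show that no such families exist when errors are measured in the Minkowski norm of the cone. This is the norm of long-step methods; on the semidefinite cone it is the spectral norm.

Our main result, Theorem 4.3, is a stable form of the theorem of Jordan, von Neumann and Wigner. Suppose that a finite-dimensional normed commutative unital algebra satisfies

$$\|xy\|\le M\|x\|\|y\|,\qquad \|x\|^2\le M\|x^2+y^2\|,\qquad \|x^2(xy)-x(x^2y)\|\le\varepsilon\|x\|^3\|y\|$$

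with $\varepsilon\le\varepsilon_0(M)$. Then its product is within $C(M)\varepsilon$ of a Euclidean Jordan product, which is unique up to isomorphism.

Theorem 4.5 applies this to barriers. It assumes that the derivatives of $\Delta$ up to order five are small at one point $(e,e)$, and that $F'''(e)$ approximately obeys an order bound satisfied by all self-scaled barriers (Definition 2.6). The whole cone is then close to a symmetric cone. Corollary 4.6 gives a purely geometric application: a slice of the semidefinite cone through the identity is nearly symmetric if it is the range of a projection of norm nearly one.

The closest earlier work is Kitaev's theorem [13] that finite-dimensional approximate $C^*$-algebras are near exact ones, with dimension-free constants. We take three ideas from it: enlarging an approximate subalgebra while resetting the error after each step, representing a corner of the algebra on a row, and improving norm estimates by squaring. The averaging arguments go back to Kazhdan [12] and Johnson [11]. Kitaev's error reduction for matrix algebras uses associativity, whereas we must also reach real, quaternionic and octonionic matrices and spin factors of any dimension. We therefore reduce errors only for frames. This suffices to make the whole Peirce decomposition exact (Section 3), and Clifford modules then identify each irreducible part in one step (Section 4). On the barrier side, Proposition 2.8 is a quantitative version of a computation by Hildebrand [8]. Wei [16] proves an exact one-point rigidity theorem for hyperbolic barriers.

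We write $K^\circ$ for the interior of $K$, and $x\le y$ for $y-x\in K$. In a commutative algebra we put $L_xy:=xy$ and $U_x:=2L_x^2-L_{x^2}$. The space $\mathbb R^r$ carries the componentwise product and the maximum norm. The symbol $\mathbb E$ denotes the uniform average over a finite set.

## 2 Prerequisite results, examples and additional notation

### 2.1 Jordan algebras and symmetric cones

A commutative algebra is a *Jordan algebra* if $x^2(xy)=x(x^2y)$ for all $x,y$. The following facts hold in every real Jordan algebra with unit $e$; see [10, Chapters I and III].

**(F1)** Powers associate, and $U_{x^2}=U_x^2$.

**(F2)** If $a,b$ lie in the span of a system of orthogonal idempotents, then $U_aU_b=U_{ab}$.

**(F3)** If $s^2=e$, then $U_s$ is an involutive automorphism, and $U_sx=x$ implies $[L_s,L_x]=0$.

**(F4)** Let $c$ be an idempotent and let $V_1,V_{1/2},V_0$ be the eigenspaces of $L_c$. Then $U_c$ is a projection onto $V_1$, and $V_1,V_0$ are subalgebras. For $z\in V_1$, $x\in V_0$ and $\xi,\eta\in V_{1/2}$,

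$$zx=0,\quad [L_z,L_x]=0,\quad x^2\xi=2x(x\xi),\quad U_\xi x\in V_1,\quad c\big((x\xi)\eta\big)=c\big(\xi(x\eta)\big).$$

The *Euclidean* Jordan algebras are the finite direct sums of copies of $\mathbb R$, spin factors, and algebras $\mathrm H_n(\mathbb D)$ of Hermitian matrices. Here $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$, or $\mathbb D=\mathbb O$ and $n=3$. Their cones of squares are the symmetric cones, and their spectral norms satisfy $\|x^2\|=\|x\|^2$. The dimensions of the Peirce spaces of a Jordan frame determine the algebra up to isomorphism. For all this see [4].

We use two classical theorems on division algebras. If a bilinear map $\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ has no zero divisors, then $d\le 8$ [2]. A unital algebra with a Euclidean norm satisfying $|xy|=|x||y|$ is $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$ (Hurwitz; see [4, Chapter V]).

### 2.2 Approximate Jordan algebras

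**Definition 2.1.** Let $M\ge1$ and $\varepsilon\ge 0$. An *$(M,\varepsilon)$-algebra* is a finite-dimensional real commutative algebra $A$, with a unit $e\neq0$ and a norm, such that for all $x,y\in A$

$$\|xy\|\le M\|x\|\|y\|, \tag{J1}$$
$$\|x\|^2\le M\|x^2+y^2\|, \tag{J2}$$
$$\|x^2(xy)-x(x^2y)\|\le\varepsilon\|x\|^3\|y\|. \tag{J3}$$

From now on, the constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $M$, and $\varepsilon$ is small in terms of $M$. *Bounded* means of norm $O(1)$. Note that $1/M\le\|e\|\le M$.

If we change the product by $O(\varepsilon)$ to another commutative unital product, we obtain a $(2M,O(\varepsilon))$-algebra. For (J2), use its symmetric form $\max(\|x\|,\|y\|)^2\le M\|x^2+y^2\|$. We will make a fixed number of such changes.

**Lemma 2.2 (Transfer).** *Let $f_1,\dots,f_k,g$ be nonassociative polynomials such that $f_1=\dots=f_k=0$ implies $g=0$ in every unital real Jordan algebra. Then, for bounded arguments in an $(M,\varepsilon)$-algebra, $g=O(\varepsilon+\max_i\|f_i\|)$. The constant also depends on the polynomials.*

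*Proof.* In the free unital commutative algebra, consider the ideal generated by the $f_i$ and all elements $p^2(pq)-p(p^2q)$. The quotient is a Jordan algebra in which the $f_i$ vanish, so $g$ belongs to the ideal. Hence $g$ is a fixed finite sum of iterated multiples of generators. Now apply (J1) and (J3). $\square$

When we cite (F1)–(F4) in an $(M,\varepsilon)$-algebra, we mean the estimates supplied by Lemma 2.2. We need (F2) only for at most nine idempotents and coefficients $0,\pm1$. Thus only finitely many polynomials occur.

**Lemma 2.3.**

*i) In an $(M,\varepsilon)$-algebra, let $u$ and $\gamma\in\mathbb R$ be bounded and let $\|y\|\asymp1$. If $u^2=u+O(\varepsilon)$ and $y^2=\gamma u+O(\varepsilon)$, then $\gamma\gtrsim1$.*

*ii) Let two norms on a finite-dimensional algebra satisfy $a_i^{-1}\|x\|_i^2\le\|x^2\|_i\le a_i\|x\|_i^2$ for $i=1,2$. Then $\|x\|_1\le a_1a_2\|x\|_2$.*

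*Proof.* i) If $\gamma<0$, then $y^2+(\sqrt{-\gamma}\,u)^2=O(\varepsilon)$, contrary to (J2). So $\gamma\ge0$, and (J2) gives $1\lesssim\|y^2\|\lesssim\gamma+\varepsilon$.

ii) Let $R=\max_{x\ne0}\|x\|_1/\|x\|_2$. Then $\|x\|_1^2\le a_1R\|x^2\|_2\le a_1a_2R\|x\|_2^2$, so $R^2\le a_1a_2R$. $\square$

**Lemma 2.4 (Averaging; cf. [11, 12]).** *Let $\tau$ map a finite group to operators of norm $O(1)$ on a finite-dimensional normed space. Suppose that $\tau(1)=\mathrm{id}+O(\delta)$ and $\tau(s)\tau(t)=\tau(st)+O(\delta)$, with $\delta$ small. Then there is a representation $\rho$ with*

$$\rho(s)=\mathbb E_t\,\tau(st)\tau(t)^{-1}+O(\delta^2)=\tau(s)+O(\delta).$$

*The constants do not depend on the group or the space.*

*Proof.* The inverses $\tau(t)^{-1}$ exist and are bounded. Put $\tau'(s)=\mathbb E_t\,\tau(st)\tau(t)^{-1}$. Then $\tau'(s_1s_2)=\mathbb E_tX_tY_t$, where

$$X_t=\tau(s_1s_2t)\tau(s_2t)^{-1},\qquad Y_t=\tau(s_2t)\tau(t)^{-1}.$$

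These factors are within $O(\delta)$ of their means $\tau'(s_1)$ and $\tau'(s_2)$. Hence $\tau'(s_1s_2)=\tau'(s_1)\tau'(s_2)+O(\delta^2)$. Moreover $\tau'(1)=\mathrm{id}$ and $\tau'=\tau+O(\delta)$. The iterates of this construction converge quadratically, and their limit is $\rho$. $\square$

### 2.3 Approximately self-scaled barrier functionals

The *Minkowski norm* of $K$ at $e\in K^\circ$ is

$$\|h\|_{K,e}:=\min\{t\ge0:-te\le h\le te\}.$$

At the unit of a symmetric cone it is the spectral norm. We call two regular cones $K,\Omega$ *$\delta$-close at* $e\in K^\circ\cap\Omega^\circ$ if each of their Minkowski norms at $e$ is at most $1+\delta$ times the other.

This compares the cones all the way to their boundaries. If $x\in K$ and $t=\|x\|_{K,e}$, then $\|te-x\|_{K,e}\le t$, and hence $x+\delta te\in\Omega$. The same holds with the roles of the cones exchanged.

For a commutative product on $E$ with unit $e$, consider the condition

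$$-e\le h\le e\quad\Longrightarrow\quad-\varepsilon e\le h^2\le(1+\varepsilon)e. \tag{2.1}$$

For $\varepsilon=0$ this is the order axiom of Alfsen, Shultz and Størmer [1].

**Lemma 2.5.** *If (2.1) holds with $\varepsilon\le1/10$, then the Minkowski norm at $e$ satisfies (J1) and (J2) with $M=2$, and $\|x^2\|=(1+O(\varepsilon))\|x\|^2$.*

*Proof.* The formula $xy=(\frac{x+y}2)^2-(\frac{x-y}2)^2$ gives $\|xy\|\le1+2\varepsilon$ for unit vectors $x,y$. Now let $\|y\|\le\|x\|=1$. After replacing $x$ by $-x$ if necessary, there is $\sigma\in K^\sharp$ with $\sigma(e)=\sigma(x)=1$. Applying $\sigma$ to $(e-x)^2\ge-4\varepsilon e$ gives $\sigma(x^2)\ge1-4\varepsilon$. Therefore $\|x^2+y^2\|\ge1-5\varepsilon$. $\square$

Let $F$ be a logarithmically homogeneous self-concordant barrier functional for $K$, of class $\mathcal C^7$. Each $w\in K^\circ$ defines a scalar product $(x;y)_w:=F''(w)[x,y]$ and a commutative product

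$$\mu_w(x,y):=-\tfrac12F''(w)^{-1}F'''(w)[x,y].$$

Its multiplication operators are self-adjoint for $(\cdot\,;\cdot)_w$. By logarithmic homogeneity its unit is $w$. Since $F''(w)w\in K^{\sharp\circ}$, the function $\Delta$ of (1.1) is defined near the diagonal.

**Definition 2.6.** $F$ is *$\varepsilon$-self-scaled at* $e\in K^\circ$ if the following conditions hold.

i) The product $\mu_e$ satisfies (2.1).

ii) Let $\Gamma(w,x)\in E\times E$ be the gradient of $\Delta$ with respect to $(\cdot\,;\cdot)_e$. Then the multilinear maps $\Gamma'''(e,e)$ and $\Gamma''''(e,e)$ have norm at most $\varepsilon$, where $E\times E$ carries the maximum of the Minkowski norms at $e$.

The lower derivatives of $\Gamma$ vanish at $(e,e)$ for every barrier, as we will see below. By the classification [6], a self-scaled barrier is $0$-self-scaled at every point.

Definition 2.6 is unchanged when $F$ is multiplied by a constant. The Hessian norm would not serve in ii), because in that norm the defect of $\lambda F$ tends to zero as $\lambda\to\infty$ for every $F$.

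**Example 2.7.** Let $\Omega$ be symmetric with self-scaled barrier $F_0$. Let $K\subset\Omega$ be any regular cone that is $\delta$-close to $\Omega$ at $e$, with $\delta>0$, and let $F_1$ be a smooth logarithmically homogeneous self-concordant barrier for $K$. As $\lambda\to\infty$, the product $\mu_e$ and the derivatives of $\Gamma$ for $\lambda F_0+F_1$ converge to those for $F_0$. Condition (2.1) says that $\|2h^2-e\|\le1+2\varepsilon$ whenever $\|h\|\le1$. Hence $\lambda F_0+F_1$ is $\delta$-self-scaled at $e$ for large $\lambda$. In particular, Definition 2.6 does not force $K$ to be exactly symmetric.

**Proposition 2.8.** *If $F$ is $\varepsilon$-self-scaled at $e$ and $\varepsilon\le1/10$, then $\mu_e$ satisfies (J3) in the Minkowski norm, with $O(\varepsilon)$ in place of $\varepsilon$.*

*Proof.* Write the product and the scalar product at $w$ as $xy$ and $(x;y)$. Define a symmetric form

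$$G_w[a,b,c,d]:=F''''(w)[a,b,c,d]-2\big\{(ab;cd)+(ac;bd)+(ad;bc)\big\}.$$

Let $\psi(t)=F_\sharp\big(F''(w)(w+th)\big)$. Then $\psi'(t)=-(y(t);h)$, where $F'(y(t))=-F''(w)(w+th)$. Differentiating this equation at $t=0$ gives

$$y=w,\qquad y'=-h,\qquad y''=2h^2,\qquad (y''';h)=F''''(w)[h,h,h,h]-12(h^2;h^2).$$

Together with $\Delta(w,w)=0$, these formulas yield

$$\Delta(w,w+th)=-\tfrac1{12}t^4\,G_w[h,h,h,h]+o(t^4).$$

Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_{K,e}$ under $(\cdot\,;\cdot)_e$. By Definition 2.6 ii), the forms $G_e[a,b,c,d]$ and $(\partial_uG)_e[a,b,c,d]$ are $O(\varepsilon)$ whenever one argument is bounded in $\|\cdot\|_*$ and the others in $\|\cdot\|_{K,e}$. The distinguished argument may be $u$.

Differentiation with respect to $w$ gives

$$\partial_u(ab;cd)=-\tfrac12F''''[u,a,b,cd]-\tfrac12F''''[u,c,d,ab]+2\big(u(ab);cd\big).$$

Apply this to $G[z,x,x,x]=F''''[z,x,x,x]-6(zx;x^2)$ and antisymmetrize in $u$ and $z$. The fifth derivative of $F$ cancels. Expressing $F''''$ through $G$, we obtain

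$$\begin{aligned}6\big(z;\,x(x^2u)-x^2(xu)\big)={}&(\partial_zG)[u,x,x,x]-(\partial_uG)[z,x,x,x]\\&+3G[u,x,x,zx]-3G[z,x,x,ux].\end{aligned}$$

Take $w=e$ and $\|x\|=\|u\|=\|z\|_*=1$. The operator $L_x$ is bounded by Lemma 2.5 and is self-adjoint, so $\|zx\|_*\lesssim1$. The right-hand side is therefore $O(\varepsilon)$. $\square$

## 3 Decomposition of approximate Jordan algebras

In this section $A$ is an $(M,\varepsilon)$-algebra. We show that a change of size $O(\varepsilon)$ gives its product an exact Peirce decomposition (Theorem 3.4). The number of idempotents is unbounded, so errors must not accumulate as we add them.

A *$\delta$-homomorphism* is a linear map $v:\mathbb R^r\to A$ with $v(1)=e$ and $\|v(ab)-v(a)v(b)\|\le\delta\|a\|\|b\|$. By (J2), $\|v\|^2\le M(\|v\|+\delta)$, so $v$ is bounded if $\delta\le 1$. We write $\Sigma:=\{\pm1\}^r$. The convex hull of this group is the unit ball of $\mathbb R^r$.

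**Lemma 3.1 (Error reduction).** *There are $\delta_0,C_1>0$, depending only on $M$, with the following property. If $\varepsilon\le\delta\le\delta_0$, then every $\delta$-homomorphism is within $O(\delta)$ of a $C_1(\varepsilon+\delta^2)$-homomorphism.*

*Proof.* Let $v$ be the given map, and put $\kappa=\varepsilon+\delta^2$ and $N(x)=(3x-x^3)/2$. With $z=x^2-e$, the identity $N(x)^2=e-\frac34z^2+\frac14z^3$ holds in Jordan algebras. So for bounded $x\in A$ with $x^2=e+O(\delta)$, we have $N(x)=x+O(\delta)$ and $N(x)^2=e+O(\kappa)$.

*Step 1: an exact group action.* For $s\in\Sigma$ put $\tau(s)=U_{N(v(s))}$. By (F3), $\tau(s)$ is multiplicative, unital and involutive up to $O(\kappa)$. By (F2), $\tau(s)\tau(t)=\tau(st)+O(\delta)$. Let $\rho$ be the representation given by Lemma 2.4.

For fixed $s$, the operators $T_t=\tau(st)\tau(t)^{-1}$ are multiplicative up to $O(\kappa)$. They lie within $O(\delta)$ of their mean $T$. Hence, for bounded $x,y$,

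$$T(xy)=\mathbb E_t(T_tx)(T_ty)+O(\kappa)=(Tx)(Ty)+O(\kappa).$$

Thus $\rho(s)=T+O(\delta^2)$ is multiplicative and unital up to $O(\kappa)$.

Let $A_0$ be the fixed space of $\rho$, and let $\Pi=\mathbb E_s\rho(s)$ be the projection onto it. Products of bounded elements of $A_0$ lie within $O(\kappa)$ of $A_0$. Since $\rho(s)v(t)=v(t)+O(\delta)$, the map $w=\Pi v$ satisfies $w=v+O(\delta)$. Also $w(1)=e+O(\kappa)$.

*Step 2: commutation.* The element $\hat s=N(w(s))$ lies within $O(\kappa)$ of $A_0$. It satisfies $\hat s^2=e+O(\kappa)$ and $U_{\hat s}=\rho(s)+O(\delta)$.

Let $x\in A_0$ be bounded and put $y=U_{\hat s}x-x$. Then $y=O(\delta)$, and $y$ lies within $O(\kappa)$ of $A_0$. Hence $U_{\hat s}y=y+O(\kappa)$. On the other hand, (F3) gives $U_{\hat s}y=-y+O(\kappa)$. So $y=O(\kappa)$, and (F3) yields

$$[L_{\hat s},L_x]=O(\kappa).$$

It follows that $[L_{w(s)},L_x]=O(\delta)$ and

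$$[L_{w(s)},L_{w(t)}]=[L_{w(s)-\hat s},L_{w(t)-\hat t}]+O(\kappa)=O(\kappa).$$

By convexity, for $\|a\|,\|b\|\le1$ and $x\in A_0$,

$$[L_{w(a)},L_x]=O(\delta\|x\|),\qquad [L_{w(a)},L_{w(b)}]=O(\kappa). \tag{3.1}$$

*Step 3: correction.* Put $f(a,b)=w(ab)-w(a)w(b)$. On unit balls, every value $f$ of this map is $O(\delta)$ and lies within $O(\kappa)$ of $A_0$. The first estimate in (3.1) therefore gives

$$w(a)\big(w(b)f\big)=w(ab)f+O(\kappa). \tag{3.2}$$

The second gives $(w(s)w(a))w(b)=w(s)(w(a)w(b))+O(\kappa)$, which means that

$$w(s)f(a,b)=f(sa,b)+w(b)f(s,a)-f(s,ab)+O(\kappa).$$

Multiply this by $w(s)$ and average over $s\in\Sigma$. Bilinearity gives $\mathbb E_s\,w(s)f(sa,b)=\mathbb E_s\,w(sa)f(s,b)$. With $h(a)=\mathbb E_s\,w(s)f(s,a)$, we obtain from (3.2)

$$f(a,b)=w(a)h(b)+w(b)h(a)-h(ab)+O(\kappa).$$

Since $h=O(\delta)$, the map $v'=w+h$ is multiplicative up to $O(\kappa)$. Also $v'(1)=e+O(\kappa)$. The map $a\mapsto v'(a)+a_1(e-v'(1))$ has the required properties. $\square$

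**Lemma 3.2 (Existence of a frame).** *There is an $O(\varepsilon)$-homomorphism $v(a)=\sum_ia_ic_i$ with $\|v(a)\|\asymp\|a\|$, such that each $U_{c_i}$ is within $O(\varepsilon)$ of a projection of rank one.*

*Proof.* For a $\delta$-homomorphism we have $\|c_i\|\le M\|c_i\|^2+\delta$. Hence either $\|c_i\|\le2\delta$ or $\|c_i\|\ge1/(2M)$.

Consider the $2C_1\varepsilon$-homomorphisms for which the second alternative holds for every $i$. One exists for $r=1$. If $\|a\|=|a_i|=1$, then $c_iv(a)=\pm c_i+O(\varepsilon)$. Thus $\|v(a)\|\asymp\|a\|$, and $r\le\dim A$. Choose such a map $v$ with $r$ maximal.

Let $c=c_r$; the other indices are treated in the same way. By (F4), $2U_c-\mathrm{id}$ is an involution up to $O(\varepsilon)$. Lemma 2.4 gives a projection $Q=U_c+O(\varepsilon)$. Its range contains $u=Qc=c+O(\varepsilon)\ne0$.

Suppose that $Q$ has rank at least two. Choose a bounded functional $\ell$ with $\ell(u)=1$, and put $W=\operatorname{im}Q\cap\ker\ell$. Consider the even map

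$$q:W\to W,\qquad q(x)=Q(x^2)-\ell(Q(x^2))\,u.$$

There is $x\in W$ with $\|x\|=1$ and $q(x)\in\mathbb Rx$. This is trivial if $\dim W=1$. In higher dimension, if there were no such $x$, normalizing $q$ would give an even self-map of a sphere that is homotopic to the identity. This is impossible, because even maps have even degree.

By (F4), $ux=x+O(\varepsilon)$ and $x^2=\alpha u+\beta x+O(\varepsilon)$ with bounded $\alpha,\beta$. Thus $y=x-\beta u/2$ satisfies $y^2=\gamma u+O(\varepsilon)$, where $\gamma=\alpha+\beta^2/4$. Since $\ell(x)=0$, the distance from $y$ to $\mathbb Ru$ is $\gtrsim1$. Lemma 2.3 i) gives $\gamma\gtrsim1$.

The elements $p_\pm=(c\pm y/\sqrt\gamma)/2$ have sum $c$ and norms $\asymp1$, and they are orthogonal idempotents up to $O(\varepsilon)$. By (F4), $p_\pm\,v(a_1,\dots,a_{r-1},0)=O(\varepsilon\|a\|)$. Replacing $c$ by $p_+,p_-$ therefore gives an $O(\varepsilon)$-homomorphism on $\mathbb R^{r+1}$. By Lemma 3.1, a change of size $O(\varepsilon)$ reduces its error to $C_1(\varepsilon+O(\varepsilon^2))\le2C_1\varepsilon$. The second alternative above still holds for every index. This contradicts the maximality of $r$. $\square$

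**Definition 3.3.** An algebra is in *Peirce form* if $A=\bigoplus_{1\le i\le j\le r}A_{ij}$ and the following hold, with $A_{ji}:=A_{ij}$.

i) $A_{ii}=\mathbb Rc_i$ with $c_i\neq 0$, and $c_kx=\frac12(\delta_{ki}+\delta_{kj})x$ for all $x\in A_{ij}$ and all $i,j,k$.

ii) $A_{ij}A_{jk}\subset A_{ik}$ for distinct $i,j,k$, and $A_{ij}A_{kl}=0$ for distinct $i,j,k,l$.

iii) For $i\ne j$, the space $A_{ij}$ has a Euclidean norm $|\cdot|$ such that $x^2=|x|^2(c_i+c_j)$.

**Theorem 3.4 (Decomposition).** *The product of an $(M,\varepsilon)$-algebra with $\varepsilon\le\varepsilon_0(M)$ is within $O(\varepsilon)$ of a commutative product in Peirce form, whose unit $\sum_ic_i$ is $e+O(\varepsilon)$.*

*Proof.* Take $v$ from Lemma 3.2. By (F2) and Lemma 2.4, there is a representation $\rho(s)=U_{v(s)}+O(\varepsilon)$ of $\Sigma$. By (F3), each $\rho(s)$ is multiplicative up to $O(\varepsilon)$. Define $\Pi$ and $A_0$ as before. We replace $v$ by $\Pi v=v+O(\varepsilon)$, so that all $c_i$ lie in $A_0$ and $v(1)=e+O(\varepsilon)$.

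*Step 1: the $c_i$ span $A_0$.* For bounded $x\in A_0$, (F3) gives $v(s)(v(t)x)=v(st)x+O(\varepsilon)$. Moreover, $v(t)x$ lies within $O(\varepsilon)$ of $A_0$. By Lemma 2.4, the operators $\Pi L_{v(s)}|_{A_0}$ are within $O(\varepsilon)$ of a representation of $\Sigma$.

Let $x$ be a unit eigenvector of this representation, with character $\chi$. Let $\ell$ be a functional of norm one with $\ell(x)=1$. On $\Sigma$, the linear function $a\mapsto\ell(v(a)x)$ equals $\chi+O(\varepsilon)$. It is therefore not orthogonal to $\chi$, and so $\chi(s)=s_i$ for some $i$.

It follows that $c_ix=x+O(\varepsilon)$ and $U_{c_i}x=x+O(\varepsilon)$. By Lemma 3.2, the eigenspace of $\chi$ has dimension one. Hence $\dim A_0\le r$, and the $c_i$ form a basis of $A_0$.

*Step 2: the other eigenspaces of $\rho$.* For $I\subset\{1,\dots,r\}$, put $c_I=\sum_{i\in I}c_i$. Let $\Pi_I$ be the average of $\rho(s)$ over the $s\in\Sigma$ that equal $1$ on $I$. The identity $U_{a+b}+U_{a-b}=2U_a+2U_b$ gives

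$$\Pi_I=U_{c_I}+R+O(\varepsilon),\qquad R=\mathbb E_t\,U_{v(t)},$$

where $t$ vanishes on $I$ and takes all sign patterns off $I$. By (F2), $R\rho(s)=R+O(\varepsilon)$ for every $s\in\Sigma$. Thus $R=R\Pi+O(\varepsilon)$. Since $2L_c=\mathrm{id}+U_c-U_{e-c}$ for every $c$, we conclude that

$$L_{c_I}=\tfrac12(\mathrm{id}+\Pi_I-\Pi_{I^c})+O(\varepsilon)\qquad\text{on }\ker\Pi. \tag{3.3}$$

Suppose that the character $\prod_{i\in T}s_i$, with $T\ne\emptyset$, occurs in $\rho$. Since $\rho(-1)=\mathrm{id}+O(\varepsilon)$, the number $|T|$ is even. On the corresponding eigenspace, $\Pi_I$ is the identity if $T\subset I$ and zero otherwise. If $|T|\ge4$, choose distinct $i,j\in T$. By (3.3), each of $c_i$, $c_j$ and $c_i+c_j$ then acts on this eigenspace as $\frac12+O(\varepsilon)$, which is absurd.

So $T=\{i,j\}$. Call the eigenspace $A_{ij}$, and put $A_{ii}=\mathbb Rc_i$. Let $\Lambda_a$ be the operator that acts on each $A_{ij}$ as $(a_i+a_j)/2$. Then

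$$L_{v(a)}=\Lambda_a+O(\varepsilon\|a\|). \tag{3.4}$$

For indicator vectors $a$, this follows from (3.3) on $\ker\Pi$ and from the multiplicativity of $v$ on $A_0$. Sign vectors are differences of two indicator vectors, and convexity gives the general case.

*Step 3: the new product.* Put

$$x*y=\mathbb E_s\,\rho(s)\big((\rho(s)x)(\rho(s)y)\big).$$

This product is within $O(\varepsilon)$ of the given one, and $\rho$ acts on it by automorphisms. Write $\Pi(x*y)=\sum_k\beta_k(x,y)c_k$. Let $P_k$ be the projection onto $\bigoplus_{j\ne k}A_{kj}$. It is bounded, since it equals $(\mathrm{id}-\rho(s))/2$ for the sign change $s$ in coordinate $k$.

For bounded $x,y\in\ker\Pi$, put $x'=x-P_kx$ and $y'=y-P_ky$. By invariance,

$$\beta_k(x,y)=\beta_k(P_kx,P_ky)+\beta_k(x',y').$$

By (3.4), $c_kx'$ and $c_ky'$ are $O(\varepsilon)$. By (F4), so is $c_k(x'*y')$. Using (3.4) again and applying $\Pi$, we get $\beta_k(x',y')=O(\varepsilon)$.

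Now define a commutative product by $v(a)\bullet x=\Lambda_ax$ for $x\in A$, and by

$$x\bullet y=(\mathrm{id}-\Pi)(x*y)+\sum_k\beta_k(P_kx,P_ky)c_k\qquad(x,y\in\ker\Pi).$$

It is within $O(\varepsilon)$ of the given product, by (3.4) and because $\|\sum a_kc_k\|\asymp\max|a_k|$. Property i) of Definition 3.3 holds by construction. Property ii) follows by multiplying characters.

*Step 4: normalization.* We now use the product $\bullet$. For $x\in A_{ij}$ with $i\ne j$, we have $x^2=q_i(x)c_i+q_j(x)c_j$ with quadratic forms $q_i,q_j$. Applying (J3) with $y=c_i$ gives $q_i(x)-q_j(x)=O(\varepsilon\|x\|^2)$. By (J1) and Lemma 2.3 i),

$$|x|^2:=\tfrac12\big(q_i(x)+q_j(x)\big)\asymp\|x\|^2.$$

Replace both $q_i$ and $q_j$ by $|\cdot|^2$. For $x\in\ker\Pi$, the coefficient of $c_k$ in $x^2$ is $O(\|x\|^2)$. It is a sum of nonnegative terms, each of which changes by a factor $1+O(\varepsilon)$. So the product changes by $O(\varepsilon)$, and iii) holds. $\square$

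## 4 Classification of approximate Jordan algebras and of the associated cones

In the next two results $A$ is an $(M,\varepsilon)$-algebra in Peirce form. Note that $\|c_i\|\asymp1$. We give sums of off-diagonal spaces $A_{ij}$ the orthogonal sum of their Euclidean structures, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$.

**Lemma 4.1.** *Fix $k$, and put $R_k=\bigoplus_{j\ne k}A_{kj}$.*

*i) $\|\xi\|\asymp|\xi|$ for $\xi\in R_k$.*

*ii) For bounded $x\in\sum_{i,j\ne k}A_{ij}$, the operator $\pi(x)=2L_x|_{R_k}$ satisfies*

$$\pi(x)^*=\pi(x)+O(\varepsilon),\qquad \pi(x^2)=\pi(x)^2+O(\varepsilon).$$

*iii) For distinct $i,j,k$ and $x\in A_{ij}$, $y\in A_{jk}$, we have $|2xy|=(1+O(\varepsilon))|x||y|$.*

*Proof.* Let $\xi\in R_k$ with $\|\xi\|=1$. Then $c_k\xi=\xi/2$ and $c_k\xi^2=|\xi|^2c_k$. So (J3) with $y=c_k$ gives

$$\xi^3=|\xi|^2\xi+O(\varepsilon). \tag{4.1}$$

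By (J2) and (F1), $1\lesssim\|\xi^2\xi^2\|\lesssim\|\xi^3\|+\varepsilon$. Hence $\|\xi^3\|\asymp1$, which proves i).

Part ii) follows from i) and (F4), because $c_k(\xi\eta)=\langle\xi,\eta\rangle c_k$ on $R_k$. Part iii) follows from ii), since $\pi(x^2)y=|x|^2y$. $\square$

By iii), the relation $A_{ij}\ne0$ is an equivalence relation on the indices. Its classes split $A$ into an exact direct sum of ideals. We call $A$ *irreducible* if there is only one class.

**Theorem 4.2.** *If $A$ is irreducible, there are a simple Euclidean Jordan algebra $(V,\circ)$, equipped with its spectral norm, and a unital linear bijection $\varphi:A\to V$ such that*

$$\|\varphi x\|\asymp\|x\|,\qquad \varphi(xy)=\varphi x\circ\varphi y+O(\varepsilon\|x\|\|y\|).$$

*Proof.* If $r=1$, then $A=\mathbb R$. If $r=2$, then Definition 3.3 is the multiplication table of a spin factor, and Lemma 2.3 ii) compares the norms.

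Let $r\ge3$ and $m=r-2$. By Lemma 4.1 iii), all off-diagonal spaces have the same dimension $d$, and $A_{12}\times A_{23}\to A_{13}$ has no zero divisors. Hence $d\le8$. For $a=1,2$ and $j\ge3$, put

$$Z=A_{12},\qquad B=\bigoplus_{3\le i\le j}A_{ij},\qquad H^a=\bigoplus_{j\ge3}A_{aj},\qquad H_j=A_{1j}\oplus A_{2j}.$$

Let $H=H^1\oplus H^2=\bigoplus_jH_j$. The projections onto the six summands of

$$A=\mathbb Rc_1\oplus\mathbb Rc_2\oplus Z\oplus H^1\oplus H^2\oplus B \tag{4.2}$$

are fixed polynomials in $L_{c_1}$ and $L_{c_2}$, so they are bounded. In particular, $\|\cdot\|\asymp|\cdot|$ on $H$.

For $x\in B$ and $z\in Z$, put $\pi(x)=2L_x|_H$ and $\gamma(z)=2L_z|_H$. The operator $\pi(x)$ preserves $H^1$ and $H^2$ and satisfies L4.1 ii). The operator $\gamma(z)$ exchanges $H^1$ and $H^2$ and preserves every $H_j$. Applying Lemma 4.1 ii) on each $H_j\subset R_j$, and then (F4) with $c=c_1+c_2$, we get for bounded $x,z$

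$$\gamma(z)^*=\gamma(z)+O(\varepsilon),\qquad\gamma(z)^2=|z|^2\,\mathrm{id}+O(\varepsilon),\qquad[\gamma(z),\pi(x)]=O(\varepsilon). \tag{4.3}$$

*Step 1: $\|\pi(x)\|\gtrsim\|x\|$ on $B$.* Let $b_k$ be the minimum of $\|\pi(x)\|$ over the unit sphere of the subalgebra $B_k=\bigoplus_{3\le i\le j\le k}A_{ij}$. For a minimizer $x$,

$$b_k^2\ge\|\pi(x^2)\|-O(\varepsilon)\ge b_k/M-O(\varepsilon).$$

So either $b_k=O(\varepsilon)$ or $b_k\ge1/(2M)$. We prove the second alternative by induction on $k$.

Write $x\in B_k$ as $x=x'+y+\lambda c_k$, where $x'\in B_{k-1}$ and $y\in B_k\cap R_k$. For $k=3$ we have $x'=y=0$. The operators $\pi(x')$, $\pi(y)|_{H_k}$ and $\lambda\,\mathrm{id}_{H_k}$ are blocks of $\pi(x)$, so their norms are at most $\|\pi(x)\|$.

By induction, $\|x'\|\le2M\|\pi(x')\|$. For $\xi\in A_{1k}$ with $|\xi|=1$, Lemma 4.1 iii) and i) give $|\pi(y)\xi|\gtrsim|y|\gtrsim\|y\|$. Hence $\|x\|\lesssim\|\pi(x)\|$, with a constant independent of $k$. This excludes the first alternative.

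*Step 2: an exact Clifford module.* Let $z_1,\dots,z_d$ be an orthonormal basis of $Z$. Let $g_0$ be $+1$ on $H^1$ and $-1$ on $H^2$. We construct anticommuting symmetric involutions $g_0,g_1,\dots,g_d$ that preserve each $H_j$ and satisfy $g_k=\gamma(z_k)+O(\varepsilon)$ for $k\ge1$.

Given $g_0,\dots,g_{k-1}$, start with the symmetric part $X$ of $\gamma(z_k)$. Apply the commuting projections $X\mapsto(X-g_lXg_l)/2$ for $l<k$, and put $g_k=X(X^2)^{-1/2}$. By (4.3), each operation makes a change of size $O(\varepsilon)$. Their number is bounded because $d\le8$.

Define a linear map $\gamma_0$ on $Z$ by $\gamma_0(z_k)=g_k$. Then $|\gamma_0(z)\xi|=|z||\xi|$ for $\xi\in H$.

Let $\mathcal S$ be the space of symmetric operators on $H$ that commute with $g_0,\dots,g_d$. Symmetrize $\pi(x)$ and apply the projections $X\mapsto(X+g_lXg_l)/2$ for $0\le l\le d$. This defines a unital linear map

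$$\pi_0:B\to\mathcal S,\qquad \pi_0=\pi+O(\varepsilon).$$

It preserves Jordan products up to $O(\varepsilon)$. By Step 1, $\|\pi_0(x)\|\asymp\|x\|$.

*Step 3: coordinates.* Regard $H$ as a module over the algebra generated by $g_0,\dots,g_d$. Each $H_j$ is irreducible. Indeed, a submodule is $g_0$-invariant, and $\gamma_0(Z)$ maps any nonzero vector of $A_{1j}$ onto all of $A_{2j}$, and vice versa.

Symmetric endomorphisms of $H_j$ are therefore scalar. A module homomorphism $H_j\to H_k$ is determined by the image in $A_{1k}$ of one vector of $A_{1j}$, so these homomorphisms form a space of dimension at most $d$. Thus

$$\dim\mathcal S\le m+d\binom m2=\dim B.$$

Since $\pi_0$ is injective, equality holds throughout and $\pi_0$ is bijective. If $m\ge2$, it follows that the modules $H_j$ are isometrically isomorphic and that their endomorphism algebras have dimension $d$.

Choose $\eta_0\in A_{23}$ with $|\eta_0|=1$. Identify $Z$ and $A_{23}$ with $A_{13}$ through the isometries $z\mapsto\gamma_0(z)\eta_0$ and $g_1$. Then $(z,\eta)\mapsto\gamma_0(z)\eta$ becomes a unital product with multiplicative norm. By Hurwitz's theorem it is the product of some $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H,\mathbb O\}$.

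Transport these coordinates to all $H_j$. Then $H^1$ and $H^2$ become spaces of rows $\mathbb D^m$, and

$$\gamma_0(z)\eta=(z\eta_j)_j\quad(\eta\in H^2),\qquad\gamma_0(z)\xi=(\bar z\xi_j)_j\quad(\xi\in H^1).$$

An endomorphism of $H_3$ is right multiplication by an element $a\in\mathbb D$ with $(z\eta)a=z(\eta a)$ for all $z,\eta\in\mathbb D$. Hence $\mathbb D$ is associative if $m\ge2$. In every case $\mathcal S=\mathrm H_m(\mathbb D)$, acting on rows from the right.

Put $V=\mathrm H_r(\mathbb D)$, and define along (4.2)

$$\varphi(\lambda_1c_1+\lambda_2c_2+z+\xi+\eta+x)=\begin{pmatrix}\lambda_1&z&\xi\\ \bar z&\lambda_2&\eta\\ \xi^*&\eta^*&\pi_0(x)\end{pmatrix}.$$

This map is unital and bijective. The norms are comparable on each of the six blocks, so $\varphi$ and $\varphi^{-1}$ are bounded.

*Step 4: the products.* It suffices to check multiplicativity on pairs of summands in (4.2).

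- Products involving $c_1$ or $c_2$, and the products on $Z\times Z$ and $Z\times B$, are preserved exactly.
- Products on $B\times B$, $B\times H$ and $Z\times H$ are preserved up to $O(\varepsilon)$, by Step 2.
- For $\xi\in H^1$ and $\eta\in H^2$, the product in $A$ is $\xi\eta=\sum_j\xi_j\eta_j\in Z$. Apply Lemma 4.1 ii) with $k=1$ and $x=\eta_j$, and sum by the Cauchy–Schwarz inequality. This gives
$$\langle\xi\eta,z\rangle=\tfrac12\langle\xi,\gamma_0(z)\eta\rangle+O(\varepsilon|\xi||\eta||z|),$$
and the main term is the corresponding expression in $V$.

By polarization and symmetry, it remains to treat $\xi^2$ for $\xi\in H^1$ with $|\xi|=1$. Write $\xi^2=c_1+p$ with $p\in B$. We must show that $S:=\pi_0(p)$ is within $O(\varepsilon)$ of the rank-one projection $P:=\xi^*\xi\in\mathrm H_m(\mathbb D)$.

By (4.1), $\pi(p)\xi=\xi+O(\varepsilon)$. In matrix notation, $\xi S=\xi+O(\varepsilon)$, and so

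$$SPS=P+O(\varepsilon).$$

Let $x=\pi_0^{-1}(P)$, which is bounded. The coefficient of $c_1$ in $U_\xi x$ is $\langle\xi,\pi(x)\xi\rangle=1+O(\varepsilon)$. Hence (F4) gives $U_\xi x=c_1+O(\varepsilon)$. Also $U_\xi c_1=p$. By (F1),

$$U_px=U_{\xi^2}x=U_\xi^2x+O(\varepsilon)=p+O(\varepsilon).$$

Applying $\pi_0$ yields $SPS=S+O(\varepsilon)$. Therefore $S=P+O(\varepsilon)$. $\square$

We can now prove the main result.

**Theorem 4.3 (Dimension-free stability of Euclidean Jordan algebras).** *For every $M\ge1$ there are $\varepsilon_0,C>0$ with the following property. Every $(M,\varepsilon)$-algebra $A$ with $\varepsilon\le\varepsilon_0$ carries a Euclidean Jordan product $\circ$, with the same unit, such that*

$$\|xy-x\circ y\|\le C\varepsilon\|x\|\|y\|\qquad\text{for all }x,y\in A.$$

*Any two such products define isomorphic Jordan algebras.*

*Proof.* By Theorem 3.4 we may pass to a product in Peirce form, with unit $e'=e+O(\varepsilon)$. Apply Theorem 4.2 to each irreducible ideal. Let $\varphi:A\to V$ be the direct sum of the resulting maps, and put $\|x\|':=\|\varphi x\|$.

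The spectral norm of a direct sum is the maximum of the norms of its components. Thus $\varphi$ is multiplicative up to $O(\varepsilon)$ with respect to $\|\cdot\|'$, however many ideals there are. In particular, $\|x^2\|'=(1+O(\varepsilon))\|x\|'^2$. Lemma 2.3 ii) now gives $\|\cdot\|'\asymp\|\cdot\|$.

Pulling back the product of $V$, we obtain a Euclidean Jordan product within $O(\varepsilon)$ of the given one, with unit $e'$. Conjugation by a linear map $\mathrm{id}+O(\varepsilon)$ that sends $e$ to $e'$ restores the unit $e$.

Let $\circ'$ be a second such product. Both products define $(2M,0)$-algebras. A Jordan frame $(c_i)$ for $\circ$ defines an $O(\varepsilon)$-homomorphism into $(A,\circ')$. Iterating Lemma 3.1 in this exact algebra gives orthogonal $\circ'$-idempotents $c_i'=c_i+O(\varepsilon)$ with sum $e$. The Peirce projection with indices $i,j$ is a fixed polynomial in $L_{c_i}$ and $L_{c_j}$. Corresponding Peirce projections of the two systems therefore differ by $O(\varepsilon)$, and so they have equal ranks. Hence $(c_i')$ is a Jordan frame with the same Peirce dimensions, and the algebras are isomorphic. $\square$

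The linear rate is optimal, because a product within $\delta$ of a bounded Jordan product satisfies (J3) with error $O(\delta)$.

**Corollary 4.4.** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $K\subset E$ be a regular cone, $e\in K^\circ$ and $\varepsilon\le\varepsilon_0$. Suppose that a commutative product on $E$ with unit $e$ satisfies (2.1), and satisfies (J3) in the Minkowski norm at $e$. Then it is within $C\varepsilon$ of a Euclidean Jordan product with unit $e$ whose cone of squares is $C\varepsilon$-close to $K$ at $e$.*

*Proof.* By Lemma 2.5, Theorem 4.3 applies with $M=2$, and the resulting product satisfies $\|x\circ x\|_{K,e}=(1+O(\varepsilon))\|x\|_{K,e}^2$. By Lemma 2.3 ii), the Minkowski norm and the spectral norm agree up to a factor $1+O(\varepsilon)$. $\square$

**Theorem 4.5 (Approximately self-scaled barriers).** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Let $F$ be a $\mathcal C^7$ logarithmically homogeneous self-concordant barrier functional for a regular cone $K\subset E$. Suppose that $F$ is $\varepsilon$-self-scaled at $e\in K^\circ$, with $\varepsilon\le\varepsilon_0$. Then there is a symmetric cone $\Omega\subset E$ with a self-scaled barrier $F_0$ such that the following hold, with norms induced by $\|\cdot\|_{K,e}$.*

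*i) $K$ and $\Omega$ are $C\varepsilon$-close at $e$.*

*ii) $\big\|F''(e)^{-1}F'''(e)-F_0''(e)^{-1}F_0'''(e)\big\|\le C\varepsilon$.*

*iii) If $F$ is $\varepsilon$-self-scaled at every $w$ with $\|w-e\|\le\frac12$, then for all these $w$*

$$\big\|F''(e)^{-1}F''(w)-F_0''(e)^{-1}F_0''(w)\big\|\le C\varepsilon.$$

*Proof.* Combine Proposition 2.8 with Corollary 4.4. Let $F_0=-\ln\det$ be the standard barrier of the resulting Jordan algebra. Its product at $e$ is the Jordan product, so i) and ii) follow.

For iii), differentiate $\mu_w$ with respect to $w$. In the notation of Proposition 2.8,

$$\partial_z\mu_w(x,y)=z(xy)-x(yz)-y(xz)-\tfrac12F''(w)^{-1}G_w[x,y,z].$$

On the ball $\|w-e\|\le\frac12$, the Minkowski norms at $w$ and $e$ agree up to a factor two. Hence $\mu_w$ is bounded by Lemma 2.5, and the last term is $O(\varepsilon)$.

By i), the product $\mu_w^0$ of $F_0$ is also defined and bounded on this ball. It solves the same equation with $G=0$. Gronwall's inequality along segments from $e$ gives $\mu_w=\mu_w^0+O(\varepsilon)$.

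Finally, $\theta_w=F''(e)^{-1}F''(w)$ solves $\partial_z\theta_w=-2\theta_w\,\mu_w(z,\cdot)$ with $\theta_e=\mathrm{id}$, and likewise for $F_0$. A second application of Gronwall's inequality proves iii). $\square$

In iii), the scalings of $F$ are thus within $C\varepsilon$ of exact automorphisms of $\Omega$.

For our last application we use a theorem of Effros and Størmer [3]. Let $\Phi$ be a positive unital projection on a norm-closed unital Jordan algebra of self-adjoint operators. Then its range, with the product $\Phi(a\circ b)$ and the inherited norm, is isometrically isomorphic to an algebra of the same kind.

**Corollary 4.6.** *For every $\delta>0$ there is $\eta>0$ such that the following holds for all $n$. Let $E\subset\mathrm H_n(\mathbb R)$ be a subspace containing the identity $I$. Suppose that $E$ is the range of a linear projection of $\mathrm H_n(\mathbb R)$ whose norm, relative to the spectral norm, is at most $1+\eta$. Then the cone of positive semidefinite matrices in $E$ is $\delta$-close at $I$ to a symmetric cone in $E$.*

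*Proof.* Otherwise there are counterexamples $E_k\subset\mathrm H_{n_k}(\mathbb R)$, with projections $\Phi_k$ satisfying $\|\Phi_k\|\to1$. The Banach ultraproduct of the algebras $\mathrm H_{n_k}(\mathbb R)$ along a free ultrafilter is a norm-closed unital Jordan algebra of self-adjoint operators. The $\Phi_k$ induce on it a unital contractive projection, which is therefore positive.

By [3], the product on its range satisfies the Jordan identity, and $\|2h^2-I\|\le1$ whenever $\|h\|\le1$. Hence the products $\Phi_k(a\circ b)$ on $E_k$ satisfy (J3) and (2.1), with errors tending to zero along the ultrafilter. The spectral norm on $E_k$ is the Minkowski norm at $I$, so Corollary 4.4 gives a contradiction. $\square$

**Remark 4.7.** The quantities in Theorem 4.5 ii) and iii) are the same for all self-scaled barriers on $\Omega$. The theorem therefore does not identify the weights on the irreducible parts, and it does not compare $F''(e)$ with $F_0''(e)$ as quadratic forms. We do not know whether $\Omega$ and $F_0$ can always be chosen so that these forms agree up to a factor $1+C\varepsilon$ with an absolute constant $C$.
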